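# Query Complexity of Sketching and Maximizing Coverage Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Every coverage function on $n$ items has a description of size $\mathrm{poly}(n,1/\varepsilon)$ that approximates all its values within a factor $1+\varepsilon$. The known constructions read the underlying set system. We study whether $\mathrm{poly}(n,1/\varepsilon)$ value queries suffice instead, and show that they do not. Any algorithm needs $n^{\Omega(\log(1/\varepsilon))}$ queries, even if the queries are adaptive, have any size and are answered exactly. The same bound holds for finding a $(1-\varepsilon)$-approximate solution to maximum coverage. The proof adds a small random coverage function that hides the low-order digits of the answers. We also give an algorithm that uses $(n/\varepsilon)^{O(n^{1/3}\log^{2/3}n)}$ queries, improving on the exponent $\tilde O(\sqrt n)$ given by approximate inclusion–exclusion. The two bounds do not match. We show that a constant-factor sketch from $2^{n^{o(1)}}$ queries would imply a superlogarithmic Arthur–Merlin communication lower bound for inner product.

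## 1 Introduction

A *coverage function* assigns to a set of items the total weight of the elements that they cover. The items may be recommendations and the elements users, so that $f(S)$ is the fraction of users who like something in $S$. A learner can often measure $f(S)$ for a set of its choice but cannot inspect the individual elements. Two basic goals are to approximate $f$ on all sets and to find a set of $k$ items with nearly the largest value.

**Sketching when the set system is known.** A *sketch* approximates $f$ on every set up to a multiplicative factor. Badanidiyuru et al. [1] proved that coverage functions have $(1+\varepsilon)$-sketches of size $\mathrm{poly}(n,1/\varepsilon)$. Their construction samples the elements. This leaves open whether such a sketch can be learned from $\mathrm{poly}(n,1/\varepsilon)$ values of $f$.

**Sketching from value queries.** Exact values are very informative. With $m$ elements, $O(mn)$ queries recover the whole function [2], so hard instances must have many elements. Existing lower bounds for optimizing coverage functions perturb the answers [3, 4], add sampling noise [5], or replace queries by random samples [6]. The instance in [5], for example, is solved by $n$ exact queries.

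**A lower bound for exact queries.** We answer the question in the negative. Both sketching and maximization require $n^{\Omega(\log(1/\varepsilon))}$ exact queries. Thus no bound of the form $C(\varepsilon)n^{O(1)}$ is possible, and polynomially many queries cannot give a factor $1+o(1)$. For a fixed budget $k$ and fixed $\varepsilon<2^{-k}$, trying all $k$-sets is optimal up to logarithmic factors. Our main tool is a masking lemma: against $q$ adaptive queries, a small random coverage function hides all but $O(\log q\log n)$ leading bits of each answer.

**Proposed algorithm and its query complexity.** We give an algorithm that keeps a candidate function and tests it on a family of sets. If the candidate passes, the answers bound the value of every unqueried set from above and below. For constant $\varepsilon$, the algorithm uses $2^{\tilde O(n^{1/3})}$ queries.

We do not decide whether each fixed $\varepsilon$ admits a polynomial bound whose degree depends on $\varepsilon$. Our third result shows that a positive answer for sketching would resolve a long-standing problem in communication complexity.

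**Organization of the rest of the paper.** Section 2 defines the model and Section 3 reviews earlier work. Section 4 describes the algorithm. Section 5 states the results with proof sketches, and Section 6 concludes. Complete proofs are in the appendices.

## 2 The Value Query Model

### 2.1 Problem formulation

Logarithms are in base 2. We identify an element with the set $X\subseteq[n]$ of items that cover it, and write
$$m_S(X)=\mathbf 1\{X\cap S=\emptyset\}.$$
These *miss indicators* satisfy $m_Sm_T=m_{S\cup T}$.

**Definition 1 (Coverage function).** Given weights $\mu(X)\ge0$, the associated coverage function is
$$f_\mu(S)=\sum_{X\subseteq[n]}\mu(X)\,(1-m_S(X)).$$
It is *normalized* if $f_\mu([n])\le1$. In that case we choose $\mu(\emptyset)$ so that $\mu$ is a probability distribution, and write $\mu[h]$ for the mean of a function $h$.

A value query $S$ returns $f(S)$ exactly. Algorithms may be adaptive and randomized, and computation is unlimited. They must succeed with probability at least $2/3$ on every coverage function.

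**Definition 2 (Sketching and maximization).** An *$\alpha$-sketch* is a function $\hat f$ with $f(S)\le\hat f(S)\le\alpha f(S)$ for all $S$. A *$(1-\varepsilon)$-maximizer with budget $k$* is a set $S$ with $|S|\le k$ and $f(S)\ge(1-\varepsilon)\max_{|T|\le k}f(T)$.

**Remark 1.** Maximizing a $(1+\varepsilon)$-sketch gives a $(1-\varepsilon)$-maximizer for any budget. Hence lower bounds for maximization also apply to sketches, whatever their size.

### 2.2 Special case: bandits with correlated arms

Suppose that $n$ arms have binary rewards with an arbitrary joint distribution, and let $X$ be the set of arms with reward one. The expected largest reward among the arms in $S$ is then $f_\mu(S)$. Maximization is the objective of the Best-of-K bandit problem [5]. A learner in that problem observes a noisy reward for a set of size $k$. Our lower bound holds even if it is given the exact expected reward of any set it asks for.

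## 3 Related Prior Work

| Result | Access to $f$ | Guarantee |
|---|---|---|
| Badanidiyuru et al. [1] | Set system | $(1+\varepsilon)$-sketch of size $\mathrm{poly}(n,1/\varepsilon)$ |
| Chakrabarty and Huang [2] | Exact queries | Recovery with $O(mn)$ queries |
| Goemans et al. [7] | Exact queries | $O(\sqrt n\log n)$-sketch with $\mathrm{poly}(n)$ queries |
| Approximate inclusion–exclusion [8, 9] | Exact queries | $2^{\tilde O(\sqrt n)}$ queries for constant $\varepsilon$ |
| Simchowitz et al. [5] | Noisy queries of size $k$ | Search over all $k$-sets is necessary |
| **Theorem 1** | Exact queries | $n^{\Omega(\log(1/\varepsilon))}$ queries are necessary |
| **Theorem 2** | Exact queries | $2^{\tilde O(n^{1/3})}$ queries for constant $\varepsilon$ |

### 3.1 Existing lower bounds

Query lower bounds for sketching [7] and maximization [10] are known for the larger class of monotone submodular functions. Feige's hardness result for maximum coverage [11] concerns computation on an explicit instance. The oracles in [3, 4] only approximate a coverage function. To our knowledge, no superpolynomial lower bound was known for either task with exact coverage queries and inverse-polynomial accuracy.

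We plant a $(k-1)$-wise independent distribution on a hidden $k$-set, as Simchowitz, Jamieson and Recht [5] do. Balkanski, Rubinstein and Singer [6] use masking coverage functions to hide information from large random samples. Our mask must instead withstand adaptive queries. Its analysis uses a halving argument related to the partial identification method of Wigderson and Yehudayoff [12].

### 3.2 Existing algorithmic techniques

Chebyshev approximation of unions is due to Linial and Nisan [8]. Diakonikolas, Kane and Ren [13] obtain the exponent $n^{1/3}$ for agnostically learning disjunctions. They combine such approximations with the removal of large sets disjoint from the target, an idea that also appears in [14]. We use the same balance. Their algorithms use examples or general statistical queries, whereas we can only query miss indicators.

We also use multiplicative weights as in [15], and the decomposition of a disjunction by its first satisfied term as in [16].

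## 4 Proposed Sketching Algorithm

We first learn a normalized function to additive accuracy $\xi\in(0,1)$. Let $n\ge4$ and set
$$r=\lceil(n/\log n)^{2/3}\rceil,\quad R=20r,\quad t=\lceil\sqrt R\rceil,\quad \ell=\lceil\log(4n/\xi)\rceil,\quad \delta=2^{-\ell},$$
$$D=t\ell,\quad J=8D,\quad z=(3/4)^{1/r},\quad \Lambda=2\cdot3^J(3n)^D,\quad \tau=\frac{\delta}{6\Lambda}.$$

### 4.1 Containers and test sets

**Definition 3 (Container family).** A family $\mathcal U$ is a container family for a distribution $\nu$ if every set $S$ is contained in some $U\in\mathcal U$ with
$$\nu\{X: X\cap S=\emptyset,\ |X\cap U|>r\}\le\delta.$$
We write $\mathcal U(\nu)$ for a smallest such family.

**Definition 4 (Filter lists).** For $U\subseteq[n]$ and $0\le j\le J$, fix a list $\mathcal T_{U,j}$ of $\lceil n/\tau^2\rceil$ sets such that
$$\Big|\frac1{|\mathcal T_{U,j}|}\sum_{T\in\mathcal T_{U,j}}m_T(X)-z^{j|X\cap U|}\Big|\le\tau\qquad\text{for all }X.\tag{1}$$

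To see that the list exists, include each item of $U$ in $T$ independently with probability $1-z^j$. Then $\mathbb E\,m_T(X)=z^{j|X\cap U|}$, and Fact 1 in Appendix A applies.

**Definition 5 (Test sets).** The test sets for $\nu$ are all sets $T\cup B$ with $U\in\mathcal U(\nu)$, $0\le j\le J$, $T\in\mathcal T_{U,j}$ and $|B|\le D+1$.

### 4.2 The algorithm

The candidate $\nu$ is initially uniform on the subsets of $[n]$. Each round has three steps.

1. **Query strategy:** Query $f$ on every test set for $\nu$.
2. **Stopping criterion:** If every answer is within $3\tau$ of the value of $f_\nu$, return $\nu$.
3. **Update rule:** Otherwise choose a test set $S$ on which the difference exceeds $3\tau$. Let $\sigma=1$ if the answer is below $f_\nu(S)$, and $\sigma=-1$ if it is above. Multiply each $\nu(X)$ by $e^{\sigma\tau m_S(X)}$ and renormalize.

A multiplicative sketch is obtained from at most $n$ runs, one for each singleton value (Appendix E).

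## 5 Query Complexity Results

### 5.1 Revealing and non-revealing queries

For a deterministic algorithm, let $\mathrm{tr}(f)$ be its sequence of queries and answers on $f$. This *transcript* determines the output.

**Definition 6 (Revealing query).** Given functions $g,g'$ and a tolerance $\theta$, a query $S$ is *revealing* if $|g(S)-g'(S)|>\theta$.

**Lemma 1 (Masking).** *Let $\mathcal G$ be a finite family of rational-valued coverage functions on $[n]$. Let $q\ge1$ and $d=\lfloor\log(q+1)\rfloor$, and let $\gamma,\theta\in(0,1)$ be rational. There is a random coverage function $Z$, with rational weights and $Z([n])\le\gamma$, that has the following property. For every deterministic $q$-query algorithm, all $g,g'\in\mathcal G$ and every set $E$ of transcripts,*
$$\Pr\big(\mathrm{tr}(g'+Z)\in E\big)\ \ge\ \Pr\big(\mathrm{tr}(g+Z)\text{ is in }E\text{ and has no revealing query}\big)-\beta,$$
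*where $\beta=6(3n)^{3d}\theta/\gamma$.*

*Proof Sketch.* We give independent uniform weights to the nonempty elements $X$ with $|X|\le d$. Any small differences on $q$ queried sets can be absorbed by a small shift of these weights. The shift depends on the transcript, but it also preserves the transcript, and so it can be inverted. Appendix B gives the details.

### 5.2 Lower bound

**Theorem 1.** *Let $n\ge4$, $1\le k\le n$ and $0\le\varepsilon<2^{-k}(1-1/n)$. If an algorithm finds a $(1-\varepsilon)$-maximizer with budget $k$, or a $(1+\varepsilon)$-sketch, using $q\ge1$ value queries, then*
$$q+1\ \ge\ \frac12\left(\frac{n}{10k\log^2n}\right)^k.$$

*Proof Sketch.* Condition a uniform element $X$ on having an odd intersection with a hidden $k$-set $A$. This increases $f(S)$ by $2^{-|S|}$ if $A\subseteq S$ and changes nothing otherwise. The mask hides the increase once $|S|\ge10k\log^2n$. Smaller queries are unlikely to contain $A$. Appendix C gives the details.

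**Corollary 1.** *Fix $c\in(0,1)$. For large $n$ and $2^{-n^{1-c}}\le\varepsilon\le1/4$, sketching requires $n^{\Omega_c(\log(1/\varepsilon))}$ queries. So does maximization with budget $k=\lfloor\log(1/\varepsilon)\rfloor-1$.*

Indeed, this $k$ satisfies $\varepsilon\le2^{-k-1}$ and $k\ge\frac13\log(1/\varepsilon)$, and the base in Theorem 1 is at least $n^{c/2}$ for large $n$. Taking $\varepsilon=1/n$ gives $n^{\Omega(\log n)}$ queries, although a sketch of polynomial size exists. The hard functions have rational weights, so after scaling they come from unweighted set systems.

### 5.3 Analysis of the algorithm

**Theorem 2.** *For $n\ge4$ and $0<\varepsilon\le1$, a deterministic algorithm finds a $(1+\varepsilon)$-sketch of any coverage function with*
$$(n/\varepsilon)^{O(n^{1/3}\log^{2/3}n)}$$
*value queries. The sketch consists of the singleton values and $\mathrm{poly}(n,1/\varepsilon)$ further bits.*

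*Proof Sketch.* A polynomial of degree $D$ approximates $m_S$ on elements that have a small intersection with a container of $S$. The filter lists suppress the other elements. Together they give an approximate lower bound on $m_S$ that holds for every element, is nearly tight under $\nu$, and can be evaluated from the test sets. Applying it to $S$ and to its prefixes bounds $f(S)$ in both directions. Appendices D and E give the details.

### 5.4 A barrier to much faster algorithms

Let $\mathrm{IP}_N(x,y)=\langle x,y\rangle\bmod2$ for $x,y\in\{0,1\}^N$. Its *Arthur–Merlin complexity* $\mathrm{AM}(N)$ is the least integer $c$ for which there is a random list of $2^c$ rectangles as follows. Their union contains each 1-input with probability at least $2/3$, and each 0-input with probability at most $1/3$. To our knowledge, no superlogarithmic lower bound in this model is known for any explicit function; see [14, 17].

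**Theorem 3.** *Fix $\alpha\ge1$, and suppose that for every $n$ an $\alpha$-sketch can be found with $q(n)\ge1$ value queries. Then there is an integer $a=a(\alpha)$ such that, with $n=2^{a(\mathrm{AM}(N)+1)}$,*
$$N=O_\alpha\big(\log(q(n)+1)\log n\big).$$
*In particular, $q(n)=2^{n^{o(1)}}$ implies $\mathrm{AM}(N)=\omega(\log N)$, and $q(n)=n^{O(1)}$ implies $\mathrm{AM}(N)=\Omega(\sqrt N)$.*

*Proof Sketch.* We treat rectangles as items and inputs $x$ as elements. Conditioning on $\mathrm{IP}_N(x,y)=0$ greatly reduces the value of one set. By Parseval's identity, each query is revealing for only a few $y$, so Lemma 1 applies. Appendix F gives the details.

### 5.5 Comparison with exhaustive search

**Optimality for a fixed budget:** For fixed $k$ and $\varepsilon<2^{-k}$, Theorem 1 gives $\Omega(n^k/\log^{2k}n)$ queries. Exhaustive search uses $\binom nk$.

**The accuracy threshold:** The value $2^{-k}$ is within a factor two of the best possible, as follows from [8]. For $|S|=k\ge2$, consider
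$$1-m_S(X)-2^{1-k}\,\mathbf 1\{|X\cap S|\text{ is odd}\}.$$
Its top Fourier coefficient is zero and it vanishes at $X=\emptyset$. It is therefore a linear combination of the functions $1-m_B$ with $B\subsetneq S$. It lies between $(1-2^{1-k})(1-m_S)$ and $1-m_S$. Hence $O(n^{k-1})$ queries suffice for maximization when $\varepsilon\ge2^{1-k}$.

## 6 Concluding Remarks

Coverage functions have accurate sketches of size $\mathrm{poly}(n,1/\varepsilon)$, but $\mathrm{poly}(n,1/\varepsilon)$ value queries cannot find them. Nor can they find a nearly optimal set. Two questions remain.

**Constant accuracy:** Is there a fixed $\varepsilon>0$ for which sketching or maximization needs superpolynomially many queries? In Theorem 1 the exponent grows only as $\varepsilon$ decreases.

**Precision of the mask:** Lemma 1 hides differences of size $n^{-O(\log q)}$. We do not know whether a mask can hide differences of size $1/\mathrm{poly}(n,q)$.

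## Appendix A. Standard Results from Previous Works

**Fact 1 (Uniform sampling).** For any random set $T\subseteq[n]$ and any $\eta>0$, there is a list of $\lceil n/\eta^2\rceil$ sets whose average miss indicator is within $\eta$ of $\mathbb E\,m_T(X)$ at every $X$.

By Hoeffding's inequality and a union bound, a list of independent samples fails with probability at most $2^{n+1}e^{-2n}<1$.

**Fact 2 (Chebyshev polynomials).** The Chebyshev polynomial $\mathsf T_t$ of degree $t$ satisfies:

- $|\mathsf T_t(y)|\le1$ for $|y|\le1$, and $|\mathsf T_t(y)|\le(2|y|)^t$ for $|y|\ge1$;
- $\mathsf T_t(1+y)\ge1+t^2y$ for $y\ge0$;
- the absolute values of its coefficients sum to at most $3^t$.

**Fact 3 (Hoeffding's lemma).** If $Y\in[0,1]$, then $\ln\mathbb Ee^{\lambda Y}\le\lambda\mathbb EY+\lambda^2/8$ for all real $\lambda$.

## Appendix B. Intermediate Lemmas for Masking Exact Answers

**Lemma 2.** *Let $\sigma:2^{[n]}\to\mathbb R$ have fewer than $2^{d+1}$ nonzero values. Then some $X$ with $|X|\le d$ satisfies*
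$$\Big|\sum_S\sigma(S)m_S(X)\Big|\ge\frac{\|\sigma\|_1}{3(6n)^d}.$$

*Proof.* A *subcube* is a family of sets obtained by fixing the membership of some items. We show by induction on $d$ that some subcube $C$ fixing at most $d$ items has
$$\Big|\sum_{S\in C}\sigma(S)\Big|\ge\frac{\|\sigma\|_1}{3(3n)^d}.\tag{2}$$
For $d=0$ there is at most one nonzero value, and the whole cube works.

For $d\ge1$, let $S_0$ consist of the items that lie in more than half of the sets in the support of $\sigma$. If $|\sigma(S_0)|\ge\frac23\|\sigma\|_1$, the whole cube again works.

Otherwise the sets different from $S_0$ carry more than a third of $\|\sigma\|_1$. Each of them disagrees with $S_0$ on some item. So for some $i$, the subcube $H_i$ of sets that disagree with $S_0$ on $i$ satisfies $\|\sigma\mathbf 1_{H_i}\|_1\ge\|\sigma\|_1/(3n)$. By the choice of $S_0$, it contains at most half of the support, which is fewer than $2^d$ sets. Apply the induction hypothesis to $\sigma\mathbf 1_{H_i}$ and intersect the resulting subcube with $H_i$. This proves (2).

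The indicator of $C$ is a product of at most $d$ factors, each equal to $\mathbf 1\{i\notin S\}$ or $1-\mathbf 1\{i\notin S\}$. It expands into at most $2^d$ terms $\pm m_S(X)$ with $|X|\le d$. One of these terms gives the bound. ∎

Let $\mathcal X=\{X:1\le|X|\le d\}$. For $w\in\mathbb R^{\mathcal X}$, define
$$Z_w(S)=\sum_{X\in\mathcal X}w_X(1-m_S(X)).$$

**Lemma 3.** *Let $d=\lfloor\log(q+1)\rfloor$ and let $\theta>0$ be rational. Let $\mathcal Q$ be a family of at most $q+1$ sets that includes $\emptyset$. Let $v:\mathcal Q\to\mathbb Q$ satisfy $|v|\le\theta$ and $v(\emptyset)=0$. Then there is $\Delta\in\mathbb Q^{\mathcal X}$ with $Z_\Delta=v$ on $\mathcal Q$ and*
$$\|\Delta\|_1\le b:=3(6n)^d\theta.$$

*Proof.* Allow for now a coordinate $\Delta_\emptyset$. The vectors
$$\Big(\sum_{|X|\le d}\Delta_Xm_S(X)\Big)_{S\in\mathcal Q},\qquad\|\Delta\|_1\le b,$$
form a compact convex set. If $-v$ were outside it, there would be $\sigma\in\mathbb R^{\mathcal Q}$ with
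$$\langle\sigma,-v\rangle>b\max_{|X|\le d}\Big|\sum_S\sigma(S)m_S(X)\Big|\ge\theta\|\sigma\|_1.$$
The last step is Lemma 2, which applies because $q+1<2^{d+1}$. This contradicts $|v|\le\theta$.

The vectors $\Delta$ that represent $-v$ therefore form a nonempty rational polytope, and we choose a rational point in it. The equation for $S=\emptyset$ gives $\sum_X\Delta_X=0$. Hence $\sum_X\Delta_X(1-m_S(X))=v(S)$ on $\mathcal Q$. The coordinate $X=\emptyset$ contributes nothing to this sum and can be dropped. ∎

**Proof of Lemma 1.** Let $M=|\mathcal X|\le(2n)^d$ and $\eta=\gamma/M$. Consider a pair $g,g'\in\mathcal G$ and a family $\mathcal Q$ of at most $q$ non-revealing sets. Apply Lemma 3 to $\mathcal Q\cup\{\emptyset\}$, and fix a rational vector $\Delta(g,g',\mathcal Q)$ with $\|\Delta\|_1\le b$ and $Z_\Delta=g-g'$ on $\mathcal Q$.

There are finitely many such triples. Let $H$ be a common denominator of $\eta$, $b$ and all entries of these vectors. Draw $w$ uniformly from the grid
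$$\Gamma=\{0,1/H,2/H,\dots,\eta\}^{\mathcal X},$$
and set $Z=Z_w$. This is a coverage function with $Z([n])\le M\eta=\gamma$.

Now fix an algorithm, $g$, $g'$ and $E$. Let $\mathcal Q(w)$ be the family of queries in $\mathrm{tr}(g+Z_w)$. Call $w\in\Gamma$ *good* if this transcript is in $E$, it has no revealing query, and all coordinates of $w$ lie in $[b,\eta-b]$. For good $w$, define
$$\Phi(w)=w+\Delta(g,g',\mathcal Q(w))\in\Gamma.$$
The functions $g'+Z_{\Phi(w)}$ and $g+Z_w$ agree on $\mathcal Q(w)$. By induction on the queries,
$$\mathrm{tr}(g'+Z_{\Phi(w)})=\mathrm{tr}(g+Z_w)\in E.$$
Thus $\Phi(w)$ determines the transcript, hence $\mathcal Q(w)$, and hence $w$. So $\Phi$ is injective. Since $w$ is uniform,
$$\Pr(\mathrm{tr}(g'+Z)\in E)\ge\Pr(w\text{ is good}).$$
Finally, some coordinate of $w$ lies outside $[b,\eta-b]$ with probability at most
$$M\cdot\frac{2bH}{\eta H+1}\le\frac{6M^2(6n)^d\theta}{\gamma}\le\frac{6(24n^3)^d\theta}{\gamma}\le\beta.\qquad∎$$

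The law of $Z$ does not depend on the algorithm. The lemma therefore extends to randomized algorithms by conditioning on their coins.

## Appendix C. Proof of Theorem 1

By Remark 1 it suffices to treat maximization. We may assume that $10k\log^2n<n$ and $q+1\le n^k$, since otherwise the bound is immediate. Set
$$s=\lfloor10k\log^2n\rfloor,\qquad\theta=2^{-s},\qquad\gamma=\frac{2^{-k}}{n+1}.$$

**The instances.** The uniform distribution on subsets of $[n]$ has $\mu[m_S]=2^{-|S|}$. For a $k$-set $A$, the distribution $\mu_A(X)=2^{-n}(1-(-1)^{|X\cap A|})$ has
$$\mu_A[m_S]=2^{-|S|}(1-\mathbf 1\{A\subseteq S\}).$$
Indeed, given $X\cap S=\emptyset$, the sign $(-1)^{|X\cap A|}$ of a uniform $X$ equals one if $A\subseteq S$ and has mean zero otherwise. Hence
$$g_0(S)=(1-\gamma)(1-2^{-|S|}),\qquad g_A(S)=g_0(S)+(1-\gamma)2^{-|S|}\mathbf 1\{A\subseteq S\}$$
are coverage functions. Let $Z$ be the mask of Lemma 1 for this family. All the masked functions are normalized.

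**The masking error.** We have $d\le k\log n$ and $\log(3n)\le2\log n$. As $\log n\ge2$,
$$3d\log(3n)+\log36+k+\log(n+1)+1\le10k\log^2n.$$
It follows that $\beta=6(3n)^{3d}2^{k-s}(n+1)\le1/6$.

**The only correct output is $A$.** Under $g_A+Z$, the set $A$ has value at least $1-\gamma$. Since $\gamma/(1-\gamma)\le2^{-k}/n$, every other set of size at most $k$ has value at most
$$(1-\gamma)(1-2^{-k})+\gamma\le(1-\gamma)\big(1-2^{-k}(1-1/n)\big)<(1-\gamma)(1-\varepsilon).$$

**The probability of finding $A$.** Choose $A$ uniformly at random and run the algorithm on $g_0+Z$. This run is independent of $A$. A query $S$ can be revealing for $(g_0,g_A)$ only if $|S|<s$ and $A\subseteq S$. For each query, this has probability at most $\binom sk/\binom nk\le(s/n)^k$. The output equals $A$ with probability at most $1/\binom nk\le(s/n)^k$.

Apply Lemma 1 with $E$ the set of transcripts whose output is not $A$, and average over $A$. The algorithm fails on $g_A+Z$ with probability at least
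$$1-(q+1)(s/n)^k-\tfrac16.$$
This must be at most $1/3$. Therefore $q+1\ge\frac12(n/s)^k$. ∎

## Appendix D. Intermediate Lemmas for Analysing the Algorithm

We use the parameters of Section 4.

**Lemma 4.** *Every distribution $\nu$ has $|\mathcal U(\nu)|\le(K+1)^{n/r}$, where $K=\lceil2n/\delta\rceil$.*

*Proof.* There are at most $4^n$ events of the form $\{X\cap S=\emptyset,\ |X\cap U|>r\}$. Since $4^n(1-\delta)^K<1$, there are sets $X_1,\dots,X_K$ such that each of these events with probability above $\delta$ contains some $X_i$.

Given $S$, start with $U=[n]$. While some $X_i$ has $X_i\cap S=\emptyset$ and $|X_i\cap U|>r$, replace $U$ by $U\setminus X_i$. This preserves $S\subseteq U$ and stops within $n/r$ steps. The final $U$ satisfies the condition of Definition 3. It is the complement of a union of at most $n/r$ of the sets $X_i$, which gives the count. ∎

Define
$$p(w)=\left(\frac{\mathsf T_t\big((R-w)/(R-1)\big)}{\mathsf T_t\big(R/(R-1)\big)}\right)^{\ell},\qquad\varphi(u)=\Pr\big(\mathrm{Bin}(J,z^u)\ge J/2\big).$$
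For $S\subseteq U$, let $h_{S,U}(X)=\varphi(|X\cap U|)\,p(|X\cap S|)$.

**Lemma 5.** *For all $S\subseteq U$ and all $X$,*
$$m_S(X)\,\mathbf 1\{|X\cap U|\le r\}-\delta\ \le\ h_{S,U}(X)\ \le\ m_S(X)+\delta.$$

*Proof.* Write $w=|X\cap S|$ and $u=|X\cap U|\ge w$. By Fact 2, $\mathsf T_t(R/(R-1))\ge1+t^2/(R-1)\ge2$.

**Case 1: $w=0$.** Here $h_{S,U}=\varphi(u)\in[0,1]$. If $u\le r$, then $z^u\ge3/4$, and Hoeffding's inequality gives $\varphi(u)\ge1-e^{-J/8}\ge1-\delta$.

**Case 2: $1\le w\le R$.** The argument in the numerator of $p$ lies in $[0,1]$. Hence $|h_{S,U}|\le2^{-\ell}=\delta$.

**Case 3: $w>R$.** Put $x=w/R>1$. The argument in the numerator has absolute value at most $2x$, so $|p(w)|\le\delta(4x)^D$. Also $z^{u/2}\le(3/4)^{10x}\le16^{-x}$. A union bound gives
$$\varphi(u)\le2^Jz^{uJ/2}\le(2\cdot16^{-x})^J\le(2\cdot16^{-x})^D.$$
Hence $|h_{S,U}|\le\delta(8x\,16^{-x})^D\le\delta$. ∎

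**Lemma 6.** *Let $\mu,\nu$ be distributions with $|f_\mu-f_\nu|\le4\tau$ on all test sets for $\nu$. Then $|f_\mu-f_\nu|\le\xi$ on all sets.*

*Proof.* Fix $S$ and choose $U\in\mathcal U(\nu)$ for it as in Definition 3. Let $\chi(X)$ be either the constant one or $\mathbf 1\{a\in X\}$ for some item $a$. We expand the two factors of $\chi h_{S,U}$.

First, the binomial formula gives
$$\varphi(u)=\sum_{j=0}^Jc_jz^{ju},\qquad\sum_j|c_j|\le\sum_i\binom Ji2^{J-i}=3^J.$$

Second, measure a linear combination of miss indicators by the sum of the absolute values of its coefficients. This norm is submultiplicative. Since $|X\cap S|=\sum_{i\in S}(1-m_{\{i\}}(X))$, the function $(R-|X\cap S|)/(R-1)$ has norm at most $(R+2n)/(R-1)\le n$. The function $\chi$ has norm at most two. Fact 2 now gives
$$\chi(X)\,p(|X\cap S|)=\sum_{|B|\le D+1}c'_Bm_B(X),\qquad\sum_B|c'_B|\le2(3n)^D.$$

Thus $\chi h_{S,U}$ is a combination of the functions $z^{j|X\cap U|}m_B(X)$, with coefficients whose absolute values sum to at most $\Lambda$. By (1), each of these functions is uniformly within $\tau$ of an average of miss indicators of test sets. Its means under $\mu$ and $\nu$ therefore differ by at most $6\tau$. Consequently,
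$$|\mu[\chi h_{S,U}]-\nu[\chi h_{S,U}]|\le6\tau\Lambda=\delta.$$
Combining this with Lemma 5 and the choice of $U$ gives
$$\mu[\chi m_S]\ge\mu[\chi h_{S,U}]-\delta\ge\nu[\chi h_{S,U}]-2\delta\ge\nu[\chi m_S]-4\delta.\tag{3}$$

Taking $\chi=1$ in (3) shows that $f_\mu(S)\le f_\nu(S)+4\delta$. For the other direction, write $S=\{a_1,\dots,a_k\}$ and decompose by the first item in $X$:
$$1-m_S(X)=\sum_{i=1}^k\mathbf 1\{a_i\in X\}\,m_{\{a_1,\dots,a_{i-1}\}}(X).$$
Applying (3) to each term gives $f_\mu(S)\ge f_\nu(S)-4n\delta$. The lemma follows from $4n\delta\le\xi$. ∎

## Appendix E. Proof of Theorem 2

**Additive accuracy.** Let $f=f_\mu$ be normalized. When the algorithm stops, Lemma 6 shows that $|f-f_\nu|\le\xi$ everywhere.

Suppose that it updates $\nu$ to $\nu'$ using $S$ and $\sigma$. Then $\sigma(\mu[m_S]-\nu[m_S])>3\tau$. By Fact 3, the relative entropy in nats satisfies
$$\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu\|\nu')=\sigma\tau\mu[m_S]-\ln\nu[e^{\sigma\tau m_S}]\ge3\tau^2-\tau^2/8\ge\tau^2.$$
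It starts at no more than $n\ln2$ and is never negative. Hence there are at most $n/\tau^2$ updates.

By Lemma 4, each round uses at most
$$(K+1)^{n/r}\,(J+1)\,\lceil n/\tau^2\rceil\,(n+1)^{D+1}$$
queries. We have $\log K=O(\log(n/\xi))$, $D=O(\sqrt r\log(n/\xi))$ and $\log(1/\tau)=O(D\log n)$. The logarithm of the total number of queries is therefore
$$O\big((n/r+\sqrt r\log n)\log(n/\xi)\big)=O\big(n^{1/3}\log^{2/3}n\cdot\log(n/\xi)\big).$$

**Multiplicative accuracy.** Now let $f$ be arbitrary. Query the singletons and order the items so that $f(\{1\})\le\dots\le f(\{n\})$. For each $i$ with $f(\{i\})>0$, define
$$f_i(S)=\frac{f(S\cap[i])}{n\,f(\{i\})}.$$
This is a coverage function, and it is normalized by subadditivity. Run the algorithm on $f_i$ with $\xi=\varepsilon/(8n)$.

Miss indicators are symmetric in their two sets. So by Fact 1 we can replace the returned distribution by the uniform distribution $\nu_i$ on a list of $\lceil n/\xi^2\rceil$ sets, with $|f_i-f_{\nu_i}|\le2\xi$ everywhere.

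Let $S$ have largest item $i$. If $S$ is empty or $f(\{i\})=0$, then $f(S)=0$ and we report zero. Otherwise,
$$\big|n\,f(\{i\})f_{\nu_i}(S)-f(S)\big|\le2\xi n\,f(\{i\})\le\frac\varepsilon4f(S).$$
We report $n\,f(\{i\})f_{\nu_i}(S)/(1-\varepsilon/4)$. Since $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$, this is a $(1+\varepsilon)$-sketch. All lists and containers can be found by exhaustive search without queries, so the algorithm is deterministic. ∎

## Appendix F. Proof of Theorem 3

We may assume that $\alpha$ is an integer. Put $c=\mathrm{AM}(N)$, $\rho=1/(400\alpha)$ and $\gamma=1/(10\alpha)$.

**The rectangles.** Draw $a$ independent lists from an optimal protocol and accept by majority. Choose $a=a(\alpha)$ so that the error on each input is at most $\rho$. The accepted set is a union of at most $(2^c+1)^a\le n$ rectangles, each obtained by intersecting at most one rectangle from every list. We pad with empty rectangles. By averaging, we can fix rectangles $A_i\times B_i$, $i\in[n]$, whose union disagrees with $\mathrm{IP}_N$ on at most a $\rho$ fraction of inputs.

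Call $y$ *good* if $y\ne0$ and the union errs at $(x,y)$ for at most a $20\rho$ fraction of $x$. By Markov's inequality, at least $0.95\cdot2^N-1\ge0.45\cdot2^N$ values of $y$ are good.

**The instances.** Let $\psi_S(x)=\mathbf 1\{x\in\bigcup_{i\in S}A_i\}$. For uniform $x$ and $y\ne0$, define the coverage functions
$$g_0(S)=\mathbb E\,\psi_S(x),\qquad g_y(S)=\mathbb E[\psi_S(x)\mid\mathrm{IP}_N(x,y)=0].$$
Then $g_y(S)-g_0(S)=\mathbb E[\psi_S(x)(-1)^{\langle x,y\rangle}]$. By Parseval's identity, each $S$ is revealing for $(g_0,g_y)$ for at most $\theta^{-2}$ values of $y$. Take the mask $Z$ of Lemma 1 for this family, with $q=q(n)$ and
$$\theta=\frac{\gamma}{36(3n)^{3d}},$$
so that $\beta=1/6$.

**A sketch separates the instances.** For good $y$, let $S_y=\{i:y\in B_i\}$. For every realization of $Z$,
$$(g_0+Z)(S_y)\ge\tfrac12-20\rho\ge0.45,\qquad\alpha\,(g_y+Z)(S_y)\le\alpha(40\rho+\gamma)=0.2.$$
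The event $\hat f(S_y)\ge0.45$ therefore has probability at least $2/3$ on $g_0+Z$ and at most $1/3$ on $g_y+Z$. By Lemma 1, the run on $g_0+Z$ makes a query that is revealing for $(g_0,g_y)$ with probability at least $1/6$.

Summing over good $y$ gives
$$\frac{0.45\cdot2^N}{6}\le\frac{q}{\theta^2}.$$
Taking logarithms yields $N=O_\alpha(\log(q+1)\log n)$.

If $q(n)=2^{n^{o(1)}}$, this gives $\log N=o(\log n)$, and so $c=\omega(\log N)$. If $q(n)=n^{O(1)}$, it gives $N=O((c+1)^2)$. ∎
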